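\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Undecidability of the inertial Krasnoselskii-Mann algorithm beyond its convergence threshold, with an application to linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
The inexact inertial Krasnoselskii-Mann algorithm converges for every inertia $\alpha\in(0,1)$ and every relaxation $\lambda\in(0,1)$, provided that its iterates are bounded and its steps are square-summable. We ask whether these two hypotheses can be checked from the data. They are known to hold automatically when $\lambda<(1-\alpha)^2/(1-\alpha+2\alpha^2)$. We prove that both are undecidable for every rational pair $(\alpha,\lambda)$ above this curve, however close to it. A single piecewise affine contraction of the plane makes the algorithm simulate a universal Turing machine: the iterates converge, blow up or oscillate according as the machine accepts, rejects or runs forever. In dimension four, convergence from all starting points is undecidable too, with or without summable errors. As an application, for every rational $\alpha\in(1/3,1)$ we construct one linear program on which convergence of the inertial proximal point algorithm is undecidable.

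\textbf{Key words}: Nonexpansive operator; inertial Krasnoselskii-Mann iteration; proximal point algorithm; linear programming; undecidability.

\textbf{AMS Subject Classification}: 47H09; 47H05; 90C05; 03D35.

\section{Introduction}

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $Fix(T)$ is the set of fixed points of $T:H\to H$. A contraction is an operator with Lipschitz constant less than one.

Many splitting methods of convex optimization are instances of the Krasnoselskii-Mann (KM) iteration $z^{k+1}=(1-\lambda)z^k+\lambda Tz^k$ for a nonexpansive operator $T$. Following Alvarez and Attouch \cite{AA}, Maing\'e \cite{Mainge} added an inertial step, and Cui, Yang, Tang and Zhu \cite{CYTZ} allowed errors in the evaluation of $T$. With constant parameters $\alpha,\lambda\in(0,1)$ and arbitrary $z^{-1},z^0\in H$, their algorithm is
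\begin{equation}\label{alg}
\left\{
\begin{aligned}
\mu^k&=z^k+\alpha(z^k-z^{k-1}),\\
z^{k+1}&=\mu^k+\lambda(T\mu^k+e^k-\mu^k).
\end{aligned}
\right.
\end{equation}
Suppose that $Fix(T)\neq\varnothing$ and $\sum_k\|e^k\|<+\infty$. Theorem 3.1 of \cite{CYTZ} gives weak convergence to a fixed point, for all $\alpha$ and $\lambda$, under the conditions
\[
\textrm{(C1)}\quad \sum_{k=0}^{+\infty}\|z^{k+1}-z^k\|^2<+\infty,
\qquad\qquad
\textrm{(C2)}\quad \{z^k\}\textrm{ is bounded}.
\]
Theorem 3.3 of \cite{CYTZ} then gives $\min_{1\le i\le k}\|T\mu^i-\mu^i\|^2=O(1/k)$, with a constant that depends on the whole sequence.

Conditions (C1) and (C2) refer to iterates that have not yet been computed. Several authors have therefore replaced them by restrictions on the parameters; see \cite{BCH,CYTZ,IH,MFP,CP}. For constant parameters, the weakest restriction in these works is
\begin{equation}\label{threshold}
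\lambda<\lambda^*(\alpha):=\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\end{equation}
Cortild and Peypouquet \cite[Proposition 2.1]{CP} proved that (\ref{threshold}) implies (C1) and (C2) for all summable errors. (They take $z^{-1}=z^0$, and other starts are absorbed into $e^0$.) Their numerical tests on rotations of the plane indicate that (\ref{threshold}) is essentially sharp for the class of all nonexpansive operators. For $\lambda=1/2$ it becomes the bound $\alpha<1/3$ of \cite{AA}.

So the hypotheses of \cite{CYTZ} matter only when (\ref{threshold}) fails. Above the threshold they hold for some operators and fail for others. For a matrix, they can be checked by linear algebra. For contractions, sufficient conditions are given in \cite{MFP,CP}. The negative results that we know for inertial methods exhibit unstable linear maps \cite{MFP,CP} or, for the heavy ball method, cycles \cite{LRP,GTD}. They leave room for a test which takes a given operator and tells whether large inertia is admissible for it. This suggests a question that does not seem to have been considered: \emph{above the threshold, can} (C1) \emph{and} (C2) \emph{be decided from the operator and the starting points?}

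We show that they cannot. For all rational $\alpha,\lambda\in(0,1)$ with $\lambda>\lambda^*(\alpha)$, we prove the following.

(1) There is one rational piecewise affine contraction of $\R^2$ for which (C1), (C2) and convergence are undecidable properties of the starting points (Theorem \ref{thm-plane}). The constant in the $O(1/k)$ rate has no computable bound (Corollary \ref{cor-rate}).

(2) It is undecidable whether (\ref{alg}) converges from all starting points for a given rational piecewise affine contraction of $\R^4$ (Theorem \ref{thm-global}).

(3) When $\lambda=1/2$ and $\alpha>1/3$, convergence is undecidable even for the inertial proximal point algorithm on one linear program (Theorem \ref{thm-lp}).

Undecidability is classical for general piecewise affine dynamics \cite{Moore,KCG,BBKT}, and we use the planar coding of Turing machines due to Moore \cite{Moore}. Those results do not apply directly, because the coding maps expand distances. Here $T$ is a contraction, so all expansion must come from the inertial term, and the available growth per step tends to one as $\lambda$ decreases to $\lambda^*(\alpha)$. We overcome this by spreading each machine step along a long cycle of roots of unity. Such cycles were used by Goujaud, Taylor and Dieuleveut \cite{GTD} to disprove acceleration of the heavy ball method. For (3), we show that the resulting planar orbits can be reproduced exactly by a skew-symmetric complementarity problem, although inertia acts on all of its auxiliary variables. Results in a related spirit are the PSPACE-completeness of questions about the simplex method \cite{FS} and the Turing completeness of replicator dynamics in general matrix games \cite{AFP}.

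Section 2 collects the tools on Lipschitz maps and Turing machines. Section 3 treats algorithm (\ref{alg}). Section 4 contains the application to linear programming, and Section 5 concludes.

\section{Preliminaries}

We identify $\R^2$ with $\C$, write $\D(b,r)$ for the closed disc with centre $b$ and radius $r$, and write $\Lip$ for the Lipschitz constant. A complex number is rational if its real and imaginary parts are. Affine means affine over $\R$. A \emph{diagonal map} is a map $u\mapsto s_1\re u+is_2\im u+b$ with $s_1,s_2>0$.

\begin{definition}
A map between Euclidean spaces is \emph{rational piecewise affine} if it is continuous and its graph is a finite union of polyhedra given by rational inequalities.
\end{definition}

Sums, compositions, maxima and minima of such maps are again of this type and can be computed. The same holds for the inverse of such a homeomorphism.

\begin{lemma}\label{lem-ext}
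Let $X_1,\dots,X_n\subset\C$ be pairwise disjoint closed sets with nonempty interior, one of which has bounded complement. Let $f:\bigcup_iX_i\to\C$ be $L$-Lipschitz and equal to a rational affine map $a_i$ on each $X_i$. Then for every $L'>L$, $f$ has a rational piecewise affine $L'$-Lipschitz extension to $\C$.
\end{lemma}

\begin{proof}
Each $a_i$ is $L$-Lipschitz, and the $X_i$ are at positive mutual distances. Extend $f$ by $a_i$ to the $3\tau$-neighbourhood of $X_i$. For small $\tau$, the result has a Lipschitz constant $L_1<L'$. By Kirszbraun's theorem \cite{Kirszbraun} it extends to an $L_1$-Lipschitz map on $\C$. Convolve this with a smooth even probability density supported in $\D(0,\tau)$. We obtain a smooth $L_1$-Lipschitz map $g$ which equals $a_i$ within distance $\tau$ of $X_i$.

Interpolate $g$ linearly on the standard triangulation of a square grid with small rational mesh. Since $g'$ is uniformly continuous, the interpolant has Lipschitz constant less than $L'$. Only finitely many vertices carry irrational values, and none of them belongs to a triangle that meets some $X_i$. Replace these values by close rational ones.
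\end{proof}

\begin{definition}
A \emph{machine} has finitely many states and the alphabet $\{0,2,\dots,2\nu-2\}$. A configuration $(q,\mathbf r,\mathbf l)$ consists of a state and two infinite words, which are the tape from the head rightwards and the tape to the left of the head. A pair $(q,a)$ has at most one instruction. According as the head moves right, stays or moves left, the instruction sends $(q,a\mathbf r,b\mathbf l)$ to
\[
(q',\mathbf r,a'b\mathbf l),\qquad (q',a'\mathbf r,b\mathbf l)\qquad\textrm{or}\qquad (q',ba'\mathbf r,\mathbf l).
\]
The machine halts when no instruction applies. It is \emph{reversible} if this step map is injective, and \emph{mortal} if it halts from every configuration.
\end{definition}

Fix an effective list of all programs without input. Each of them accepts, rejects or runs forever, and both acceptance and rejection are undecidable. Part (i) of the next lemma is the reversible simulation of Turing machines, applied to a universal one.

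\begin{lemma}\label{lem-machines}
\emph{(i) (\cite{Bennett,MSG})} There are a reversible machine $\mathcal U$, with two states $q_-,q_+$ that have no instructions, and a computable sequence of configurations $\mathbf c_n$ with finitely many nonzero symbols, such that the following holds. From $\mathbf c_n$, the machine reaches $q_-$ if program $n$ accepts, reaches $q_+$ if it rejects, and otherwise runs forever.

\noindent\emph{(ii) (\cite{KO})} Mortality of reversible machines is undecidable.
\end{lemma}

We code configurations as in \cite{Moore}. Fix an integer $B\ge2\nu$ and pairwise disjoint rational squares $U_q=o_q+h[0,1]^2$, one for each state. Put $[\mathbf r]=\sum_{j\ge1}r_jB^{-j}$, and let $E\subset[0,1]$ be the compact set of these numbers. The \emph{code} of $(q,\mathbf r,\mathbf l)$ is $o_q+h([\mathbf r]+i[\mathbf l])$.

For a word $\mathbf r$ of finite length $n$, let $I_{\mathbf r}=[\mathbf r]+[0,B^{-n}]$. We call the rectangles $o_q+h(I_{\mathbf r}+iI_{\mathbf l})$ \emph{cylinders}. As the digits are even, two intervals $I_{\mathbf r}$ are nested or disjoint. Hence two cylinders are disjoint or meet in a cylinder.

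Let $P_1,\dots,P_{n_0}$ be the cylinders of the triples $(q,a,b)$, with $a,b$ single symbols, for which $(q,a)$ has an instruction. Let $P$ be their union. The step map is induced by a map $G:P\to\C$ which is rational and diagonal on each $P_i$. The set $G(P_i)$ is a cylinder, and $G$ matches the codes and cylinders in $P_i$ bijectively with those in $G(P_i)$.

\begin{lemma}\label{lem-code}
For a reversible machine the following hold.

\noindent\emph{(i)} $G$ has an infinite orbit in $P$ if and only if the machine is not mortal.

\noindent\emph{(ii)} There are $R\ge1$ and injective maps $\varphi_t:P\to\D(0,R)$, $t\in[0,1]$, diagonal on each $P_i$ and rational for rational $t$, such that $\varphi_t=I$ for $t\le1/2$ and $\varphi_1=G$. Moreover, on $\varphi_t(P)$ the modulus and the Lipschitz constant of $\varphi_{t'}\varphi_t^{-1}-I$ are at most $R|t-t'|$.
\end{lemma}

\begin{proof}
(i) A configuration that never halts gives an infinite orbit. Conversely, the points that follow a given finite itinerary through the $P_i$ form a cylinder or the empty set. So every initial part of the itinerary of an infinite orbit is followed by a code. By compactness, some code follows all of it.

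(ii) The cylinders $G(P_i)$ are pairwise disjoint, since otherwise some code would have two predecessors. Let $\mathcal O\subset\R^{4n_0}$ be the open set of tuples $(g_i)$ of diagonal maps for which the $g_i(P_i)$ are pairwise disjoint. This set is connected. Indeed, given two tuples, move the centres of the first family of rectangles to those of the second, keeping them distinct, as is possible in the plane. Rectangles that have first been shrunk enough about their centres can follow this motion and change shape without meeting. Afterwards they can be expanded again.

Join the identity to $G$ by a polygonal path in $\mathcal O$ with rational vertices, traversed during $[1/2,1]$ with rational break times. By compactness, the maps $\varphi_t$ are uniformly bounded and their inverses are uniformly Lipschitz. Finally, $\varphi_{t'}-\varphi_t$ has modulus and Lipschitz constant $O(|t-t'|)$ on $P$.
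\end{proof}

\begin{definition}
Let $C\ge2$. A bounded set is \emph{$C$-separated} if, for arbitrarily small $r>0$, it has a finite partition into sets of diameter at most $r$ and mutual distances at least $Cr$.
\end{definition}

\begin{lemma}\label{lem-sep}
Let $B>(4\nu C)^2$, let $g$ be a diagonal map and let $v\in\C\setminus\{0\}$. Then every subset of $v\,g(E+iE)$ is $C$-separated.
\end{lemma}

\begin{proof}
Two points of $E$ whose digits first differ at place $j$ are at a distance in $[B^{-j},2\nu B^{-j}]$. So every nonzero distance in $v\,g(E+iE)$ lies in an interval $[sB^{-j},4\nu sB^{-j}]$, where $s$ takes one of two values. Modulo $\ln B$, the logarithms of these distances lie in two arcs of length $\ln(4\nu)$, and so they miss an arc longer than $\ln C$. Thus for arbitrarily small $r$ no distance lies in $(r,Cr]$. Then $|x-y|\le r$ is an equivalence relation, and its classes form the required partition.
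\end{proof}

\section{The inertial Krasnoselskii-Mann algorithm beyond the threshold}

In this section, $\alpha,\lambda\in(0,1)$ are rational and $\lambda>\lambda^*(\alpha)$. Put $p(\xi)=(1+\alpha)\xi-\alpha$. We first find ratios $\xi$, inside, on and outside the unit circle, for which nearly geometric sequences are compatible with a contraction.

\begin{lemma}\label{lem-ratio}
There exist rational $\rho\in(\alpha,1)$ and $\zeta_0,\zeta_+\in\C$ with $|\zeta_0|=1<|\zeta_+|$, an arc $\mathcal J\not\ni1$ of the unit circle centred at $\zeta_0$, and constants $c,L\in(0,1)$ and $\ep_0\in(0,1/4]$ with the following properties. For $\zeta\in\mathcal J$, let $\gamma:\R\to\C$ equal $\rho$ on $(-\infty,-1]$, $\zeta$ at $0$ and $\zeta_+$ on $[1,+\infty)$, and be affine on $[-1,0]$ and on $[0,1]$. Then:

\noindent\emph{(i)} $\Lip\gamma\le1$, $|\gamma-1|\le1/2$, and $\pm\ln|\gamma(\pm s)|\ge c\min\{s,1\}$ for $s\ge0$.

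\noindent\emph{(ii)} If $\xi$ is a value of $\gamma$ and $d_0,d_1,d_2\in\C^n$ satisfy
\begin{equation}\label{near}
\|d_1-\xi d_0\|\le\ep_0\|d_0\|,\qquad \|d_2-\xi d_1\|\le\ep_0\|d_1\|,
\end{equation}
then, with $\mu=(1+\alpha)d_1-\alpha d_0$,
\begin{gather}
\|d_2-(1-\lambda)\mu\|\le L\lambda\|\mu\|,\qquad
\tfrac1{16}\|d_0\|\le\|d_2\|\le\|\mu\|\le5\|d_0\|,\label{contr}\\
\|d_j-d_0\|\ge\ep_0\|d_0\|\quad(j=1,2).\label{move}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Omega$ be the open set of $\xi$ with $|\xi^2-(1-\lambda)p(\xi)|<\lambda|p(\xi)|$. We have $p(\xi)-\xi^2=(1-\xi)(\xi-\alpha)$. Squaring the inequality therefore shows that $\xi\in\Omega$ exactly when $\xi\notin\{1,\alpha\}$ and
\[
\frac1{2\lambda}<\re\frac{p(\xi)}{(1-\xi)(\xi-\alpha)}
=\frac1{1-\alpha}\re\Big(\frac1{1-\xi}+\frac{\alpha^2}{\xi-\alpha}\Big).
\]
On the closed unit disc, $\re\frac1{1-\xi}\ge\frac12$. As $\xi\to1$ in this disc, the lower limit of the right side is thus at least
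\[
\frac1{1-\alpha}\Big(\frac12+\frac{\alpha^2}{1-\alpha}\Big)=\frac1{2\lambda^*(\alpha)}>\frac1{2\lambda}.
\]
Hence $\Omega\supset\{\xi:|\xi|\le1,\ 0<|\xi-1|<r_0\}$ for some $0<r_0<\min\{1/4,1-\alpha\}$.

Take a rational $\rho\in(1-r_0,1)$ and a rational $\zeta_0\ne1$ on the unit circle with $|\zeta_0-1|<r_0$. Take a rational $\tau\in(0,1/4)$ with $\D(\zeta_0,\tau)\subset\Omega$, and put $\zeta_+=(1+\tau)\zeta_0$. Let $\mathcal J$ be a closed arc so short that its points satisfy $|\zeta-1|<r_0$, $|\zeta-\zeta_0|\le\tau$ and $\re(\zeta_+\bar\zeta)\ge1+\tau/2$. For $s\in[0,1]$ we get $|\gamma(-s)|\le1-s(1-\rho)$ and $|\gamma(s)|\ge1+s\tau/2$. So (i) holds with $c=\min\{1-\rho,\tau/4\}$.

The values of all the paths $\gamma$ form a compact subset of $\Omega\setminus\{\pm1\}$. On this set, (\ref{near}) gives $d_j=\xi^jd_0+O(\ep_0\|d_0\|)$ and $\mu=p(\xi)d_0+O(\ep_0\|d_0\|)$ uniformly. For small $\ep_0$ and some $L<1$, this yields (\ref{move}) and the first inequality of (\ref{contr}). The latter implies $\|d_2\|\le\|\mu\|$. The two remaining bounds follow from $1/2\le|\xi|\le3/2$.
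\end{proof}

The next lemma is the main construction. It runs a machine near the unit circle and sends halted computations inwards or outwards, while (\ref{near}) holds for every pair of orbits.

\begin{lemma}\label{lem-main}
Consider a reversible machine with two states $q_\pm$ that have no instructions. Let $B\ge2\nu$ and $0<\ep\le\ep_0/6$. For suitable squares $U_q$, a suitable integer $N$, and every small enough rational $\delta>0$, there are $X\subset\C$ and $F:X\to\C$ such that the following hold.

\noindent\emph{(i)} $X$ is a finite disjoint union of closed sets with nonempty interior, called cells, and $F$ is rational affine on each cell. Two of the cells are $X_-=\{|x|\le r_-\}$, where $F=\rho I$, and $X_+=\{|x|\ge r_+\}$, where $F=\zeta_+I$. For any cells $Q,Q'$, the set $Q\cap F^{-1}(Q')$ is empty or has nonempty interior.

\noindent\emph{(ii)} For $x,y\in X':=X\cap F^{-1}(X)$, the differences $d_j=F^jx-F^jy$ satisfy the hypothesis of Lemma \ref{lem-ratio}\emph{(ii)}.

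\noindent\emph{(iii)} For $0\le j<N$, the set $W_j=F^j(1+\delta P)$ is a union of cells, and
\begin{equation}\label{return}
F^N(1+\delta u)=1+\delta Gu\quad(u\in P),\qquad F^N(W_0)\cap W_j=\varnothing\quad(0<j<N).
\end{equation}
On $W=\bigcup_{j<N}W_j$ we have $1/2\le|x|\le2$, $|Fx-\zeta_0x|\le3\ep$ and $\Lip(F-\zeta_0I)\le2\ep$.

\noindent\emph{(iv)} The orbit of every point of $1+\delta U_{q_\pm}$ stays in $X$ and enters $X_\pm$ through a fixed closed disc $D_\pm\subset X_\pm$. The radius of $D_\pm$ is at most $\delta$ times the modulus of its centre.

\noindent\emph{(v)} Consider the orbits of the points $1+\delta u$, where $u$ is a code. Their visits to a given cell other than $X_\pm$ lie in a set $v\,g(E+iE)$ as in Lemma \ref{lem-sep}. So do the points at which they enter $X_-$.
\end{lemma}

\begin{proof}
Put $\sigma=c\ep/50$. Choose $U_{q_\pm}\subset\D(\pm1,\sigma)$, and place all the other squares in $\D(0,1/8)$. Let $\varphi_t$ and $R$ be given by Lemma \ref{lem-code}. Take a prime $N$ so large that
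\[
R/N\le\ep/8,\qquad (1+c\ep/2)^{N/2}\ge8R,
\]
and $\mathcal J$ contains an $N$th root of unity $\zeta$ with $|\zeta-\zeta_0|\le\ep$. The points $\zeta^j$, $0\le j<N$, are distinct.

With the path $\gamma$ of $\zeta$, define $\chi(r)=\gamma(\ep\ln r)$, $\chi(0)=\rho$, and $F_0x=\chi(|x|)x$. For $0<|y|\le|x|$ we have $|\chi(|x|)-\chi(|y|)|\,|y|\le\ep|y|\ln(|x|/|y|)\le\ep|x-y|$. Therefore
\begin{equation}\label{model}
|F_0x-F_0y-\chi(\max\{|x|,|y|\})(x-y)|\le\ep|x-y|\qquad(x,y\in\C).
\end{equation}
We define $F$ inside a family of small discs $\D(b,r)$, in such a way that on its domain in each disc
\begin{equation}\label{local}
\Lip(F-\chi(|b|)I)\le\ep,\qquad |Fx-\chi(|b|)x|\le\ep r.
\end{equation}

\emph{Step 1: work discs.} The $j$th work disc is $\D(\zeta^j,\delta/4)$ for $0\le j\le N/2$, and $\D(\zeta^j,2R\delta)$ for $N/2<j<N$. Choose rational $v_j$ close to $\zeta^j$, with $v_0=v_N=1$, and set
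\[
\theta_j(u)=v_j(1+\delta\varphi_{j/N}(u)),\qquad F(\theta_j(u))=\theta_{j+1}(u)\qquad(u\in P,\ 0\le j<N).
\]
At $x=\theta_j(u)$,
\[
Fx-\zeta x=(v_{j+1}/v_j-\zeta)x+\delta v_{j+1}\big(\varphi_{(j+1)/N}(u)-\varphi_{j/N}(u)\big).
\]
If the $v_j$ are close enough to the $\zeta^j$, then $\theta_j(P)$ lies in the $j$th work disc, and (\ref{local}) follows from Lemma \ref{lem-code}(ii) and $R/N\le\ep/8$.

\emph{Step 2: exit discs.} For each sign, put $b_0=1\pm\delta$, $b_{k+1}=\xi_kb_k$ and $s_k=\pm\ln|b_k|$. Here $\xi_k=\chi(|b_k|)$ if this number is $\rho$ or $\zeta_+$. Otherwise $\xi_k$ is a rational approximation of it. By Lemma \ref{lem-ratio}(i), we can arrange that
\begin{equation}\label{growth}
|\xi_k-\chi(|b_k|)|\le\ep\sigma\delta,\qquad s_{k+1}\ge s_k+\tfrac c2\min\{\ep s_k,1\}.
\end{equation}
The $k$th exit disc is $\D(b_k,2\sigma\delta|b_k|)$, and we put $F=\xi_kI$ on it. Then (\ref{local}) holds, and $F$ maps each exit disc onto the next. The one with $k=0$ contains $1+\delta U_{q_\pm}$.

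\emph{Step 3: for small $\delta$, the discs with doubled radii are pairwise disjoint.} We have $s_0\ge0.9\delta$. On the $k$th doubled exit disc, $\pm\ln|x|$ is within $5\sigma\delta$ of $s_k$, while $s_{k+1}-s_k\ge0.45c\ep\delta>10\sigma\delta$. So the doubled exit discs lie in pairwise disjoint closed annuli, on which $|\ln|x||\ge0.8\delta$.

On the $j$th doubled work disc, $|\ln|x||\le0.6\delta$ if $j\le N/2$, and $|\ln|x||\le5R\delta$ otherwise. For $k>N/2$, (\ref{growth}) gives
\[
s_k\ge\min\{1,(1+c\ep/2)^ks_0\}\ge7R\delta.
\]
It remains to compare two work discs, or a work disc with $j>N/2$ and an exit disc with $k\le N/2$. As $\delta\to0$, the $j$th doubled work disc shrinks to $\zeta^j$, and such a doubled exit disc shrinks to $\zeta^k$. These points are distinct, which proves the claim.

Since $s_k\to+\infty$, we can choose $0<r_-<e^{-1/\ep}$ and $r_+>e^{1/\ep}$ so that the circles $|x|=r_\pm$ meet no doubled disc. Put $F=F_0$ on $X_\pm$. This agrees with Step 2 on the exit discs contained in $X_\pm$, the first of which we call $D_\pm$. The cells are the sets $\theta_j(P_i)$ with $j<N$, the finitely many exit discs outside $X_\pm$, and $X_\pm$.

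\emph{Step 4: proof of} (ii). Let $\D(b,r)$ be one of our discs, where we may assume $r\le|b|/4$. On it, $F_0-\chi(|b|)I$ vanishes at $b$ and is $2\ep$-Lipschitz by (\ref{model}). By (\ref{local}), the map $F-F_0$ is then $3\ep$-Lipschitz there, with modulus at most $3\ep r$. By Step 3, points of different discs with radii $r,r'$ are at least $r+r'$ apart. A disc outside $X_\pm$ is at distance at least $r$ from $X_\pm$, where $F-F_0=0$. Hence $\Lip(F-F_0)\le3\ep$ on all of $X$, and
\[
|Fx-Fy-\chi(\max\{|x|,|y|\})(x-y)|\le4\ep|x-y|\qquad(x,y\in X).
\]
Taking $y=0$ gives $|x|/3\le|Fx|\le3|x|$. So $\chi(\max\{|Fx|,|Fy|\})$ differs from $\xi=\chi(\max\{|x|,|y|\})$ by at most $2\ep$. As $6\ep\le\ep_0$, (\ref{near}) follows.

\emph{Step 5: the other assertions.} Each cell is mapped into a single cell, except possibly $\theta_{N-1}(P_i)$. Its image $1+\delta G(P_i)$ lies either in an exit disc with $k=0$ or in the work disc with $j=0$. In the second case, its nonempty intersections with cells are scaled cylinders. This proves (i) and (\ref{return}). By (\ref{local}) and the argument of Step 4, the modulus and the Lipschitz constant of $F-\zeta I$ on $W$ are at most $\ep$. With $|\zeta-\zeta_0|\le\ep$, this completes (iii). Step 2 gives (iv). Finally, $G$ maps codes to codes, so the points in (v) have the form $\theta_j(u)$ or $(b_k/b_0)(1+\delta u)$ with $u$ a code.
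\end{proof}

\begin{theorem}\label{thm-plane}
Let $\alpha,\lambda\in(0,1)$ be rational with $\lambda>\lambda^*(\alpha)$. There are a rational piecewise affine contraction $T:\R^2\to\R^2$ with $Fix(T)=\{0\}$ and a bounded computable sequence of rational starting pairs with the following property. Let $\{z^k\}$ be generated by (\ref{alg}), with $e^k=0$, from the $n$th pair.

\noindent\emph{(i)} If program $n$ accepts, then $z^k\to0$ geometrically.

\noindent\emph{(ii)} If program $n$ rejects, then $|z^k|\to+\infty$ geometrically.

\noindent\emph{(iii)} If program $n$ runs forever, then $1/2\le|z^k|\le2$ for all $k$, and $\inf_k|z^{k+1}-z^k|>0$.

\noindent In particular, for this fixed $T$, each of \emph{(C1)}, \emph{(C2)} and convergence is an undecidable property of the rational starting pair.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem-main} to $\mathcal U$, and put $M=(1+\alpha)F-\alpha I$. By (\ref{contr}), $M$ is bi-Lipschitz on $X'$, and the formula
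\begin{equation}\label{defT}
(1-\lambda)Mx+\lambda T(Mx)=F^2x\qquad(x\in X')
\end{equation}
defines an $L$-Lipschitz map $T$ on $M(X')$ with $T0=0$. The nonempty sets $M(Q\cap F^{-1}(Q'))$ are closed, pairwise disjoint and have nonempty interior. The map $T$ is rational affine on each of them. One of them is $p(\zeta_+)X_+$, which has bounded complement. Lemma \ref{lem-ext} extends $T$ to a rational piecewise affine map with Lipschitz constant $L'<1$.

Let $u_n$ be the code of $\mathbf c_n$, and start from $z^{-1}=1+\delta u_n$ and $z^0=Fz^{-1}$. By Lemma \ref{lem-main}(iii) and (iv), the $F$-orbit of $z^{-1}$ stays in $X$. It remains in $W$ while $\mathcal U$ runs, with $N$ iterations for each machine step, and it enters $X_\pm$ if $\mathcal U$ reaches $q_\pm$. By (\ref{defT}) and induction, $z^k=F^{k+1}z^{-1}$. This gives (i) and (ii). In case (iii) the orbit stays in $W$, and comparison with the orbit of $0$ in (\ref{move}) gives $|z^{k+1}-z^k|\ge\ep_0/2$.
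\end{proof}

\begin{corollary}\label{cor-rate}
For the operator of Theorem \ref{thm-plane}, there is no total computable function $\Gamma$ of the rational starting pair such that
\[
\min_{1\le i\le k}|T\mu^i-\mu^i|^2\le\frac{\Gamma(z^{-1},z^0)}k\qquad(k\ge1)
\]
whenever $e^k=0$ and \emph{(C1)}, \emph{(C2)} hold.
\end{corollary}

\begin{proof}
While $z^{i+1}\in W$, we have $|T\mu^i-\mu^i|\ge(1-L')|\mu^i|\ge(1-L')|z^{i+1}|\ge(1-L')/2$. So $\Gamma$ would give a computable bound on the running time of $\mathcal U$ from $\mathbf c_n$ for every accepting program $n$. Acceptance would then be decidable.
\end{proof}

\begin{remark}
For $\lambda\le1/2$, the dimension in Theorem \ref{thm-plane} is optimal. On the real line, $(1-\lambda)I+\lambda T$ is then nondecreasing and nonexpansive, so it is a proximity operator. If it has a fixed point, the exact algorithm converges for every $\alpha<1$ by a theorem of Alvarez \cite{Alvarez}.
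\end{remark}

One might still hope to certify that the parameters are safe for a given operator, whatever the starting points and the summable errors. The next theorem rules this out. As in \cite{BBKT}, we reduce from a mortality problem.

\begin{theorem}\label{thm-global}
Let $\alpha,\lambda\in(0,1)$ be rational with $\lambda>\lambda^*(\alpha)$. From a reversible machine one can compute a rational piecewise affine contraction $T:\R^4\to\R^4$ with $Fix(T)=\{0\}$ such that the following hold.

\noindent\emph{(i)} If the machine is mortal, then every sequence generated by (\ref{alg}) with $\sum_k\|e^k\|<+\infty$ satisfies $\sum_k\|z^k\|<+\infty$.

\noindent\emph{(ii)} Otherwise, some sequence generated by (\ref{alg}) with $e^k=0$ satisfies $\inf_k\|z^{k+1}-z^k\|>0$.

\noindent In particular, convergence from all starting points is an undecidable property of $T$, for the exact and for the inexact algorithm.
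\end{theorem}

\begin{proof}
We may assume that the machine has an instruction. Add two unused states $q_\pm$, and fix a rational $\ep>0$ with $25\ep\le\min\{\ep_0,(1-\alpha)/4\}$. Apply Lemma \ref{lem-main}. Then apply Lemma \ref{lem-ext} to the map which equals $F-\zeta_0I$ on $W$ and $0$ on $\{|x|\ge4\}$. We obtain a rational piecewise affine $\Psi:\C\to\C$ with $\Lip\Psi\le3\ep$, such that $F:=\zeta_0I+\Psi$ satisfies (\ref{return}), and $|x|\le2$ and $|\Psi x|\le3\ep$ on $W$.

These are decidable conditions on the finite rational data $((U_q),N,\delta,\Psi)$. Since such data exist, they can be found by enumeration. By (\ref{return}) and Lemma \ref{lem-code}(i), $F$ has an infinite orbit in $W$ exactly when the machine is not mortal.

We add a variable $y$ which decays unless the computation is running. Let $|\cdot|_\infty$ be the maximum norm of $\R^2$, and let $\pi_t$ be the projection onto $[-t,t]^2$. Then $|\pi_tx-\pi_{t'}x'|\le|x-x'|+\sqrt2|t-t'|$. On $\C^2$, define
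\begin{align*}
\psi(x,y)&=\min_{w\in W}|x-w|_\infty+\max\{0,\tfrac12-|y|_\infty\},\\
\Phi(x,y)&=\Big((1-\ep)\zeta_0x+\pi_{10\ep|y|_\infty}(\Psi x+\ep\zeta_0x),\ \ \zeta_0\big(y-\ep\pi_{\psi(x,y)}y\big)\Big).
\end{align*}
The map $\Phi$ is rational piecewise affine, $\Phi0=0$, and $\Lip(\Phi-\zeta_0I)\le25\ep$. Where $\psi=0$, we have $\Phi(x,y)=(Fx,\zeta_0y)$.

Since $|p(\zeta_0)|\ge1$, Banach's fixed point theorem shows that $\Phi$ and $M=(1+\alpha)\Phi-\alpha I$ are bi-Lipschitz bijections, with $\alpha\Lip(\Phi^{-1})\le\alpha/(1-25\ep)<1$. Define $T$ by
\[
T_\lambda:=(1-\lambda)I+\lambda T=\Phi^2M^{-1}.
\]
Lemma \ref{lem-ratio}(ii) with $\xi=\zeta_0$ gives $\Lip T\le L$. Every orbit of $\Phi$ is an exact sequence of (\ref{alg}).

(i) Write $z^k=(x^k,y^k)$ and $\eta_k=\|z^{k+1}-\Phi z^k\|$. We have $z^{k+1}=T_\lambda\mu^k+\lambda e^k$ and $\Phi z^k=T_\lambda((1+\alpha)z^k-\alpha\Phi^{-1}z^k)$. As $T_\lambda$ is nonexpansive,
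\[
\eta_k\le\alpha\|z^{k-1}-\Phi^{-1}z^k\|+\|e^k\|\le\alpha\Lip(\Phi^{-1})\,\eta_{k-1}+\|e^k\|.
\]
Hence $\sum_k\eta_k<+\infty$. Next, $|y-\ep\pi_ty|\le|y|$, with equality only if $y=0$ or $t=0$. Thus
\begin{equation}\label{xy}
|y^{k+1}|\le|y^k|+\eta_k,\qquad |x^{k+1}|\le(1-\ep)|x^k|+15\ep|y^k|+\eta_k.
\end{equation}
So $|y^k|$ has a limit $\ell$, and $\{z^k\}$ is bounded.

The set of cluster points of $\{z^k\}$ is nonempty, is mapped into itself by $\Phi$, and lies in $\{|y|=\ell\}$. If $\ell>0$, then $\psi$ vanishes on this set, and $F$ has an infinite orbit in $W$. This contradicts mortality, so $\ell=0$. For large $k$ we then have $\psi(z^k)\ge|y^k|_\infty$, and hence $|y^{k+1}|\le(1-\ep)|y^k|+\eta_k$. Therefore $\sum_k|y^k|<+\infty$, and (\ref{xy}) gives $\sum_k|x^k|<+\infty$.

(ii) If the $F$-orbit of $x$ stays in $W$, then $(F^kx,\zeta_0^k)$ is an orbit of $\Phi$. Its steps have length at least $|\zeta_0-1|>0$.

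The last assertion follows from Lemma \ref{lem-machines}(ii).
\end{proof}

\section{Applications}

We now turn to the inclusion $0\in Az$, with $A$ maximally monotone, and to the inertial proximal point algorithm
\begin{equation}\label{ppa}
z^{k+1}=J_A\big(z^k+\alpha(z^k-z^{k-1})\big),\qquad J_A=(I+A)^{-1}.
\end{equation}
This is (\ref{alg}) with $T=2J_A-I$, $\lambda=1/2$ and $e^k=0$. If $A$ has a zero, it converges for $\alpha<1/3$ \cite{AA}. We show that above $1/3$, undecidability already occurs in linear programming.

Let $K=\R^2\times\R^d_+$, with dual cone $K^*=\{0\}\times\R^d_+$ and normal cone operator $N_K$. For a skew-symmetric matrix $S$ and a vector $\omega\in K^*$, consider the self-dual linear program (see \cite{GT})
\begin{equation}\label{lp}
\min\ \langle\omega,z\rangle\qquad\textrm{subject to}\qquad z\in K,\quad Sz+\omega\in K^*.
\end{equation}
Its Lagrangian is $\langle\omega,z\rangle-\langle z',Sz+\omega\rangle$ on $K\times K$. Its primal-dual solutions, among them $(0,0)$, are the zeros of the maximally monotone operator
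\begin{equation}\label{kkt}
A(z,z')=\big(Sz'+\omega+N_K(z)\big)\times\big(Sz+\omega+N_K(z')\big).
\end{equation}
For this operator, (\ref{ppa}) is the inertial version of Rockafellar's proximal method of multipliers \cite{Rockafellar}. Put $A_0z=Sz+\omega+N_K(z)$. Then $J_A(\mu,\mu)=(J_{A_0}\mu,J_{A_0}\mu)$, so it is enough to study (\ref{ppa}) for $A_0$. Recall that
\begin{equation}\label{compl}
z=J_{A_0}\mu\quad\Longleftrightarrow\quad K\ni z\ \perp\ z-\mu+Sz+\omega\in K^*.
\end{equation}

The next lemma reproduces the orbits of a planar monotone map by an operator of this form. The auxiliary variables are barycentric coordinates in small triangles. Each of them vanishes during the two steps before it is used, so inertia does not alter its value.

\begin{lemma}\label{lem-lp}
Let $\alpha\in(0,1)$, $0<m\le\Lambda$, $\kappa>0$ and $C=49(\Lambda/m)^{3/2}$. Let $Y,Z\subset\C$ be bounded with $0\in Z$, and let $a:Y\to\C$ satisfy, for $y,y'\in Y$ and $x\in Z$,
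\begin{gather}
\langle a(y)-a(y'),y-y'\rangle\ge m|y-y'|^2,\qquad |a(y)-a(y')|\le\Lambda|y-y'|,\label{mono}\\
\langle a(y),y-x\rangle\ge\kappa.\label{dead}
\end{gather}
Suppose that $Y$ is a finite union of $C$-separated sets at positive mutual distances, and that on each of them $a$ agrees with a rational affine map satisfying (\ref{mono}) on $\C$.

Then there are $d$, a rational skew-symmetric $S$ and a rational $\omega\in K^*$ with the following property. Let $\{x^k\}_{k\ge-1}\subset\C$, and put $f^k=(1+\alpha)x^{k-1}-\alpha x^{k-2}-x^k$. Assume that for each $k\ge1$, either

\noindent\emph{(a)} $x^k\in Y$, $f^k=a(x^k)$, and $|x^k-x^{k-j}|\ge\kappa$ for $j=1,2$; or

\noindent\emph{(b)} $x^k\in Z$ and $f^k=0$.

\noindent Then (\ref{ppa}) for $A_0$, started from $(x^{-1},0)$ and $(x^0,0)$, generates a sequence $(x^k,h^k)$ in which $\{h^k\}$ is bounded, and $h^k=0$ in case \emph{(b)}.
\end{lemma}

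\begin{proof}
Partition $Y$ into finitely many nonempty sets $Y_i$ of diameter at most $r_i$, such that $Y_i$ and $Y_j$ are at least $C\max\{r_i,r_j\}$ apart and $a$ equals one of the given affine maps $a_i$ on $Y_i$. We can make all the $r_i>0$ as small as we wish. In particular, let $r_i<\kappa$.

The quadratic form $Q_i(x)=\langle a_i(x)-a_i(0),x\rangle$ lies between $m|x|^2$ and $\Lambda|x|^2$. In the Euclidean structure given by $Q_i$, take an equilateral triangle with inradius $2\sqrt\Lambda r_i$, centred at a point of $Y_i$. Move its vertices slightly to rational points. The new triangle contains $Y_i$ and is acute for $Q_i$. Its usual diameter is at most $C_1r_i$, where $C_1=7\sqrt{\Lambda/m}$.

Let $V_i$ be its vertex set and $V$ the disjoint union of the $V_i$. For $v\in V_i$, put $f_v=a_i(v)$. Because the triangle is acute, the three equations
\begin{equation}\label{same}
w_v+w_{v'}=Q_i(v-v')=\langle f_v-f_{v'},v-v'\rangle\qquad(v\ne v'\textrm{ in }V_i)
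\end{equation}
have a positive rational solution, and $w_v\le\Lambda C_1^2r_i^2$.

Let $v\in V_i$ and $v'\in V_j$ with $i\ne j$, and put $r=\max\{r_i,r_j\}$. Pick $y\in Y_i$ and $y'\in Y_j$. Then $t=|y-y'|\ge Cr=7C_1\Lambda r/m$, and (\ref{mono}) gives
\begin{equation}\label{different}
\langle f_v-f_{v'},v-v'\rangle\ge mt^2-4\Lambda C_1rt-4\Lambda C_1^2r^2\ge10\Lambda C_1^2r^2\ge5(w_v+w_{v'}).
\end{equation}
If the $r_i$ are small enough, (\ref{dead}) also gives
\begin{equation}\label{rest}
\langle f_v,v-x\rangle\ge3w_v\qquad(v\in V,\ x\in Z).
\end{equation}

Define
\[
c_v=\langle f_v,v\rangle-w_v,\qquad
\Sigma_{vv'}=\tfrac12\big(c_{v'}-c_v+\langle f_v,v'\rangle-\langle f_{v'},v\rangle\big).
\]
Then $c_v>0$ by (\ref{rest}), $\Sigma$ is skew-symmetric, and
\begin{equation}\label{key}
c_v-\langle f_v,v'\rangle+\Sigma_{vv'}=\tfrac12\big(\langle f_v-f_{v'},v-v'\rangle-w_v-w_{v'}\big).
\end{equation}
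By (\ref{same}) and (\ref{different}), this number is $-w_v$ if $v'=v$, is $0$ if $v'$ is another vertex of the same triangle, and is at least $2w_v$ otherwise.

By the four-square theorem, $w_v=\|\eta_v\|^2$ for some rational $\eta_v\in\R^4_+$. Let $d=4|V|$. For $z=(x,(h_v)_{v\in V})$ with $h_v\in\R^4$, put
\[
\beta_v=\frac{\langle\eta_v,h_v\rangle}{w_v},\qquad
s_v=c_v-\langle f_v,x\rangle+\sum_{v'}\Sigma_{vv'}\beta_{v'},
\]
and define $S$ and $\omega$ by
\[
Sz+\omega=\Big(\sum_v\beta_vf_v,\ \Big(\frac{s_v}{w_v}\eta_v\Big)_{v\in V}\Big).
\]
These data are rational, $\omega\in K^*$, and $\langle Sz,z\rangle=\sum_{v,v'}\Sigma_{vv'}\beta_v\beta_{v'}=0$. So $S$ is skew-symmetric.

If $k\ge1$ and $x^k\in Y_i$, let $\beta_v^k$, $v\in V_i$, be the barycentric coordinates of $x^k$. In all other cases let $\beta^k_v=0$. Put $z^k=(x^k,(\beta_v^k\eta_v)_v)\in K$. We verify (\ref{compl}) for $z=z^k$ and $\mu=(1+\alpha)z^{k-1}-\alpha z^{k-2}$, where $k\ge1$.

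The first block of $z-\mu+Sz+\omega$ is $\sum_v\beta^k_vf_v-f^k$, which vanishes in both cases (a) and (b). The block of $v$ is $t_v\eta_v/w_v$, where
\[
t_v=s_v+w_v\big(\beta_v^k-(1+\alpha)\beta_v^{k-1}+\alpha\beta_v^{k-2}\big)\ge s_v-2w_v.
\]
If $x^k\in Y_i$, then $s_v$ is the average of (\ref{key}) over $v'\in V_i$ with weights $\beta^k_{v'}$. For $v\in V_i$, this gives $s_v=-w_v\beta_v^k$. Also $\beta_v^{k-1}=\beta_v^{k-2}=0$, because $r_i<\kappa$. Hence $t_v=0$. For $v\notin V_i$, we get $s_v\ge2w_v$, so $t_v\ge0$, while $\beta^k_v=0$. If $x^k\in Z$, then all the $\beta^k_v$ vanish, and $s_v\ge2w_v$ by (\ref{rest}). Thus (\ref{compl}) holds in every case.
\end{proof}

\begin{theorem}\label{thm-lp}
Let $\alpha\in(1/3,1)$ be rational. There are a solvable linear program (\ref{lp}) with rational data and a computable sequence of rational starting pairs with the following property. The sequence generated from the $n$th pair by (\ref{ppa}), for the operator (\ref{kkt}), is bounded, and:

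\noindent\emph{(i)} if program $n$ halts, it converges geometrically to a primal-dual solution;

\noindent\emph{(ii)} if program $n$ runs forever, the lengths of its steps are bounded away from zero.

\noindent In particular, \emph{(C1)} and convergence are undecidable on this one linear program.
\end{theorem}

\begin{proof}
Since $\alpha>1/3$, we have $\lambda^*(\alpha)<1/2$, and Section 3 applies with $\lambda=1/2$. In this case (\ref{contr}) gives
\begin{equation}\label{half}
4\langle\mu-d_2,d_2\rangle=|\mu|^2-|2d_2-\mu|^2\ge(1-L^2)|d_2|^2,\qquad |\mu-d_2|\le|\mu|\le80|d_2|.
\end{equation}
Let $m=(1-L^2)/4$ and $\Lambda=80$, and let $C$ be as in Lemma \ref{lem-lp}. These constants depend only on $\alpha$. Apply Lemma \ref{lem-main} to $\mathcal U$ with a base $B>(4\nu C)^2$.

Since $\alpha<\rho<1$, the number $\vartheta=1-\alpha(1/\rho-1)$ lies in $(\rho,1)$. By Lemma \ref{lem-main}(iv), we can take $\delta$ so small that
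\begin{equation}\label{thin}
\vartheta\max_{x\in D_-}|x|<\min_{x\in D_-}|x|.
\end{equation}
The discs $D_j=\rho^jD_-$, $j\ge0$, are then pairwise disjoint.

The map $F^2$ is bi-Lipschitz on $X'$, so we may define
\[
a(F^2x)=(1+\alpha)Fx-\alpha x-F^2x\qquad(x\in X').
\]
By (\ref{half}), $a$ satisfies (\ref{mono}) on $F^2(X')$, and $a(0)=0$. The nonempty sets $F^2(Q\cap F^{-1}(Q'))$ are at positive mutual distances, and $a$ is rational affine on each. As these sets have interior points, the affine maps satisfy (\ref{mono}) on $\C$. On $D_j$ with $j\ge2$, we have $a(y)=\kappa_0y$, where $\kappa_0=(1-\rho)(\rho-\alpha)/\rho^2>0$.

Replace program $n$ by one that accepts whenever it halts, and let $u_n$ be the code of the corresponding configuration. Fix a large integer $\ell$. Let $x^k=F^{k+1}(1+\delta u_n)$ until this orbit arrives at a point $y\in D_\ell$, which happens exactly when the program halts. From then on, let $x^{k+1}=x^k+\alpha(x^k-x^{k-1})$. The point before $y$ is $y/\rho$, so the subsequent points are
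\begin{equation}\label{coast}
\big(1-(1/\rho-1)(\alpha+\dots+\alpha^j)\big)y,\qquad j\ge1.
\end{equation}
As $\alpha<\rho$, the factors lie in $(0,\vartheta]$. So these points lie in the disc $Z$ with centre $0$ and radius $\vartheta\max_{x\in D_\ell}|x|$. Let $Y$ consist of the points $x^k$, $k\ge1$, of all these sequences, up to and including their arrival in $D_\ell$. It is a bounded subset of $F^2(X')$.

We check the remaining hypotheses of Lemma \ref{lem-lp}. Let $x\in Z$. For $y\in D_j$ with $2\le j\le\ell$,
\[
\langle a(y),y-x\rangle\ge\kappa_0|y|(|y|-|x|),
\]
which has a positive lower bound by (\ref{thin}). For the other $y\in Y$, the modulus $|y|$ has a positive lower bound independent of $\ell$, and
\[
\langle a(y),y-x\rangle\ge|y|(m|y|-\Lambda|x|).
\]
So (\ref{dead}) holds for large $\ell$ and some $\kappa>0$. After decreasing $\kappa$, the distance bounds in (a) follow from (\ref{move}), by comparison with the orbit of $0$.

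Finally, split $Y$ according to the sets $F^2(Q\cap F^{-1}(Q'))$, and further according to the cells other than $X_\pm$ and the discs $D_0,\dots,D_\ell$. The finitely many parts are at positive mutual distances. They are $C$-separated by Lemma \ref{lem-main}(v) and Lemma \ref{lem-sep}.

Lemma \ref{lem-lp} now provides $S$ and $\omega$, independent of $n$, for which (\ref{ppa}) with $A_0$ generates the bounded sequences $(x^k,h^k)$. If the program halts, then eventually $h^k=0$ and $x^k$ is given by (\ref{coast}). The sequence converges geometrically, and its limit is a fixed point of $J_{A_0}$. If the program runs forever, then $x^k\in W$ and $|x^{k+1}-x^k|\ge\ep_0/2$ for all $k$. Taking equal primal and dual starting points transfers both conclusions to (\ref{kkt}).
\end{proof}

\begin{remark}
In Theorem \ref{thm-lp} the inertia acts on the primal and the dual variables. The purely primal inertial proximal algorithm converges on every solvable linear program for all $\alpha<1$ \cite{Alvarez}.
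\end{remark}

\section{Conclusions}

The curve $\lambda=\lambda^*(\alpha)$ separates two regimes of the inertial Krasnoselskii-Mann algorithm. Below it, the boundedness and summability hypotheses of \cite{CYTZ} always hold. At every rational point above it, they are undecidable, even for a contraction of the plane. Hence no terminating test can recognize exactly the instances on which large inertia converges. For the inertial proximal point algorithm, the transition takes place at $\alpha=1/3$ and already appears in linear programming.

We have not treated parameters on the curve itself. Theorems \ref{thm-plane} and \ref{thm-lp} concern exact arithmetic and use starting pairs with $z^{-1}\ne z^0$. We leave open whether Theorem \ref{thm-global} holds in the plane, and whether boundedness is also undecidable for linear programs.

\end{document}
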